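# Minimax Rates for Separating Group Factor Volatility from Sparse Volatility with Noisy High-Frequency Data

Claude

*Autonomous unpublished manuscript*

In the factor-based diffusion model of Kim, Liu and Wang (2018), the integrated volatility matrix is the sum of a block-constant factor part and a sparse part. With $n$ noisy observations per asset, known groups of $m$ assets, and $\ell_\delta$ sparsity $s$ per row and group, their estimator recovers each factor volatility at the rate $n^{-1/4}+s/m$. This paper determines how far that rate can be improved. We assume bounded coefficients, sub-Gaussian noise that is independent across assets, and sparsity along the whole path of the integrated volatility. For a regular sampling grid and $sn^{\delta/4}\le n^{(1-\kappa)/2}$, with any fixed $\kappa\in(0,1)$, the minimax rate is, up to constants,

$$n^{-1/2}+(nm)^{-1/4}+\frac sm\,n^{-(1-\delta)/4}+\Big(\frac sm\Big)^{1/\delta}.$$

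The third term comes from an example in which sparse co-volatilities react to past noisy returns and thereby imitate a common factor. A sequentially trimmed blocking estimator attains the rate, also for non-synchronous data. If sparsity is imposed only at the terminal time, the rate holds up to a factor $\log^2m$. Under exact sparsity, in a range where the third term dominates, constant volatility with Gaussian noise is easier by exactly the order $\sqrt{\log m}$.

*Keywords:* Blocking, factor model, integrated volatility, microstructure noise, minimax lower bound, sparsity, stochastic volatility.

## 1. Introduction

Microstructure noise limits what can be learned from high-frequency prices. For one asset observed $n$ times, the best rate for the integrated volatility is $n^{-1/4}$ (Gloter and Jacod (2001)). It is attained by multi-scale (Zhang (2006)), kernel (Barndorff-Nielsen *et al.* (2008)) and pre-averaging (Jacod *et al.* (2009)) estimators. For several assets with non-synchronous trading, see Hayashi and Yoshida (2005), Christensen, Kinnebrock and Podolskij (2010), and Bibinger *et al.* (2014). For many assets, Wang and Zou (2010) regularized realized volatility matrices, and Tao, Wang and Zhou (2013) found the minimax rate under sparsity.

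Common factors lead to matrices that are low-rank plus sparse (Fan, Liao and Mincheva (2013)). High-frequency versions were studied by Aït-Sahalia and Xiu (2017) and Kong (2018), and with noise by Fan and Kim (2018) and Dai, Lu and Xiu (2019). To our knowledge, the rates in this literature for noisy data are no faster than $n^{-1/4}$, and the minimax rate for the factor part has not been determined.

Kim, Liu and Wang (2018), hereafter KLW, divide $p$ assets into $B$ known groups and take the factor part to be constant on each block. They estimate it by averaging a realized volatility matrix over the block. Their Theorem 4.1 gives the rate $n^{-1/4}+\pi(p)/p$, where $\pi(p)$ measures sparsity. The first term is the error for a single pair of assets, and the second is the part of the sparse matrix that enters the average.

We show that both terms can be reduced by polynomial factors, and we find the limit. Put $m=p/B$ and $s=\pi(p)/B$. Under the conditions of Section 4, the minimax rate is $r_0+r_1+r_2$, where

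$$r_0=n^{-1/2}+(nm)^{-1/4},\qquad r_1=\frac sm\,n^{-(1-\delta)/4},\qquad r_2=\Big(\frac sm\Big)^{1/\delta}.\tag{1.1}$$

Terms with exponent $1/\delta$ are read as zero when $\delta=0$.

The main work is the lower bound $r_1$. We start from a market in which a fresh random set of pairs is perturbed in each short period. The perturbation is sparse at each time, but its integral is dense. We then move all the perturbations onto one sparse set of pairs without changing the law of the data. This is done one pair at a time, through nested posterior probabilities.

Two earlier results are closest to ours. Bibinger *et al.* (2014) observed, in fixed dimension, that perfect correlation among $m$ assets divides the efficient variance by $\sqrt m$. This anticipates the term $(nm)^{-1/4}$. In the Gaussian sequence model, Kotekal and Gao (2024) found the minimax rate for a common mean under sparse shifts, following Cai and Jin (2010) and Carpentier *et al.* (2021). It improves on the rate under Huber contamination (Chen, Gao and Ren (2018)) by the square root of a logarithm. We find the same contrast between constant and stochastic volatility. Those results do not apply here, since realized co-volatilities are dependent and every alternative must be a diffusion with a positive semi-definite spot volatility.

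Several tools are borrowed. Moment matching by duality follows Lepski, Nemirovski and Spokoiny (1999). Hiding a signal by reacting to the observer's posterior is the idea behind the insider's strategy in Kyle (1985). Robust averaging without access to future data is studied by Kane *et al.* (2023).

Section 2 gives the model and Section 3 the estimator. Section 4 states the theorems, Section 5 concludes, and Section 6 contains the proofs.

## 2. The model set-up

The assets form known groups $G_1,\dots,G_B$ of size $m$. On a filtered probability space with filtration $(\mathcal F_t)$, the log prices satisfy

$$d\mathbf X(t)=\boldsymbol\mu(t)dt+\boldsymbol\vartheta^T(t)d\mathbf W^*_t+\boldsymbol\sigma^T(t)d\mathbf W_t,\tag{2.1}$$

with progressively measurable coefficients and independent Brownian motions $\mathbf W^*$ and $\mathbf W$ of dimensions $B$ and $p$. Put

$$\Theta(t)=\int_0^t\boldsymbol\vartheta^T\boldsymbol\vartheta\,du,\qquad \Sigma(t)=\int_0^t\boldsymbol\sigma^T\boldsymbol\sigma\,du,\qquad \Gamma(t)=\Theta(t)+\Sigma(t).$$

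Assets in the same group have the same column of $\boldsymbol\vartheta(t)$. Hence $\Theta_{ij}(t)=\theta_{ab}(t)$ for $i\in G_a$ and $j\in G_b$. The target is $\theta_{ab}=\theta_{ab}(1)$. We observe

$$Y_i(t_{i,h})=X_i(t_{i,h})+\epsilon_i(t_{i,h}),\qquad 0=t_{i,0}<\dots<t_{i,n_i}=1.$$

Fix $\delta\in[0,1)$ and $C_0\ge4$, and let $0^0=0$. We consider two sparsity conditions, each to hold almost surely:

$$\max_{i,b}\sum_{j\in G_b}\sup_{t\le1}|\Sigma_{ij}(t)|^\delta\le C_0s,\tag{2.2}$$

$$\max_{i,b}\sum_{j\in G_b}|\Sigma_{ij}(1)|^\delta\le C_0s.\tag{2.3}$$

**Remark 1.** Condition (2.3) is condition (3.2) of KLW when their variable $\Psi$ is bounded and the $\Sigma_{ii}(1)$ are bounded above and away from zero. Condition (2.2) also excludes dense co-volatilities that build up and later cancel. The two conditions agree for constant volatility.

## 3. Trimmed blocking estimator

Fix $a,b$, possibly equal. Choose disjoint sets $I\subset G_a$ and $J\subset G_b$ of size $\lfloor m/2\rfloor$. We write $e=(i,j)$ for a pair in $\mathcal E=I\times J$, and avg and med for the average and a median over $\mathcal E$.

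### 3.1. Weighted blocking

For an integer $H\le n/C_0$ and $4\le k\le H-3$, let

$$g_k(t)=(1-|Ht-k|)_+,\qquad f_k(t)=1\wedge(3-|Ht-k|)_+ .$$

Define

$$Y_i[g]=\sum_hg(t_{i,h})\{Y_i(t_{i,h})-Y_i(t_{i,h-1})\},\qquad Q_e^H(k)=Y_i[g_k]\,Y_j[f_k].$$

We use two bandwidths,

$$N=\lfloor\sqrt n\rfloor,\qquad K=\lfloor\min(n/C_0,\sqrt{nm})\rfloor .$$

The first suits a single pair. The second suits an average over pairs, which carries less noise. For weights $w(t)=(w_e(t))_{e\in\mathcal E}$, put

$$\widehat\Gamma[w]=\sum_{k=4}^{K-3}\sum_{e\in\mathcal E}w_e\Big(\frac{k-4}K\Big)Q_e^K(k).$$

### 3.2. Sequential trimming

Each pair is monitored through

$$Z_e(t)=\sum_{4\le k\le Nt-3}Q_e^N(k),\qquad V_e(t)=\max_{u\le t}|Z_e(u)-\operatorname{med}Z(u)|.$$

Let $\lambda=n^{-1/4}+(24C_0s/m)^{1/\delta}$. Let $T(t)$ be the smallest of $\lambda,2\lambda,4\lambda,\dots$ for which $S(t)=\{e:V_e(t)\le T(t)\}$ contains at least half of the pairs. The *trimmed blocking estimator* is

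$$\widehat\theta_{ab}=\widehat\Gamma[w],\qquad w_e(t)=\mathbf 1\{e\in S(t)\}/|S(t)|.$$

A pair that leaves $S(t)$ keeps its past contribution. The weights are therefore adapted, and trimming preserves the martingale structure of the errors.

When only (2.3) holds, we threshold instead. Let $\bar w_e\equiv1/|\mathcal E|$, $\widehat\Sigma_e=Z_e(1)-\operatorname{med}Z(1)$, and $\varpi=C_1\lambda\log^2m$ for a large constant $C_1$. Put

$$\check\theta_{ab}=\widehat\Gamma[\bar w]-\operatorname{avg}\widehat\Sigma_e\mathbf 1(|\widehat\Sigma_e|>2\varpi).$$

## 4. Asymptotic theorems

### 4.1. Technical conditions

Positive constants $c$ and $C$, and those implied by $\asymp$, depend only on $C_0$, $\delta$ and a fixed $\kappa\in(0,1)$. Throughout, $n$ exceeds such a constant and $1\le s\le m/(24C_0)$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms.

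**Assumption 1.** The entries of $\boldsymbol\mu(t)$ and the diagonal entries of $d\Gamma(t)/dt$ are bounded by $C_0$ in absolute value.

**Assumption 2.** The observation times are deterministic, and $t_{i,h}-t_{i,h-1}\le C_0/n$.

**Assumption 3.** The noises at time $t$ are $\mathcal F_t$-measurable and are independent of each other and of $\mathcal F_{t-}$. They have mean zero and satisfy $\|\epsilon_i(t)\|_q\le C_0\sqrt q$ for all $q\ge2$.

For given observation times, we use three classes $\mathcal P^c\subset\mathcal P\subset\mathcal P^+$:

- $\mathcal P^+$ consists of the models satisfying Assumptions 1–3 and (2.3).
- $\mathcal P$ consists of those that also satisfy (2.2).
- $\mathcal P^c$ consists of the models in $\mathcal P$ with zero drift, constant non-random $\boldsymbol\vartheta$ and $\boldsymbol\sigma$, and standard normal noise.

For fixed $a,b$, the minimax risk over a class $\mathcal Q$ is $\mathcal R(\mathcal Q)=\inf_{\tilde\theta}\sup_{\mathcal Q}\mathbb E|\tilde\theta-\theta_{ab}|$. The design is called *regular* if $n=N^2$ and $t_{i,h}=h/n$. Finally, put

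$$d=sn^{\delta/4}.$$

This is the order of the number of entries of size $n^{-1/4}$ that a row of a block can contain.

**Remark 2.** Our upper bounds require bounded coefficients and sub-Gaussian noise that is independent across assets, whereas KLW work with finite moments. Assumption 3 covers noise that is independent of the prices. It also allows volatility to depend on past noise, as happens when volatility responds to observed returns.

### 4.2. Asymptotic theorems

**Theorem 4.1.** *For any observation times satisfying Assumption 2,*

$$\sup_{\mathcal P}\mathbb E|\widehat\theta_{ab}-\theta_{ab}|\le C(r_0+r_1+r_2),\qquad \sup_{\mathcal P^+}\mathbb E|\check\theta_{ab}-\theta_{ab}|\le C\{r_0+(r_1+r_2)\log^2m\}.$$

The next theorem gives the example in which sparse co-volatilities imitate a factor.

**Theorem 4.2.** *Let the design be regular, let $m^{3/4}\le d\le m\wedge N^{1-\kappa}$, and let $m$ be sufficiently large. There are two models in $\mathcal P$, with zero drift, standard normal noise and non-random $\theta_{ab}$, whose values of $\theta_{ab}$ differ by at least $cr_1$. The total variation distance between their laws for the data tends to zero as $m\to\infty$, uniformly in $n$ and $s$.*

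**Theorem 4.3.** *Let the design be regular and $d\le N^{1-\kappa}$. Then*

$$\mathcal R(\mathcal P)\asymp r_0+r_1+r_2,\qquad \mathcal R(\mathcal P^c)\ge c\{r_0+r_1(\log m)^{-(1+\delta)/2}+r_2\}.$$

*In particular, $\mathcal R(\mathcal P^+)$ has order $r_0+r_1+r_2$ up to a factor $\log^2m$.*

**Remark 3.** The bound for the whole matrix in Theorem 4.2 of KLW tends to zero only if $\pi(p)=o(n^{(1-\delta)/4})$. This implies $d=o(N^{1/2})$, so the condition on $d$ covers that entire range.

**Remark 4.** Take $\delta=0$. If $s\le m^{3/4}$, the sparse part does not affect the rate, and for $m\ge n$ the noise-free rate $n^{-1/2}$ is attained. If $m=n^{1/2}$ and $s=n^{2/5}$, the bound of KLW is $n^{-1/10}$ and the minimax rate is $n^{-7/20}$.

Tao, Wang and Zhou (2013) obtained their lower bound from constant volatility matrices. The last theorem shows that this route cannot give the sharp rate here.

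**Theorem 4.4.** *Let the design be regular, $\delta=0$, and $m^{3/4+\kappa}\le s\le(m\wedge N)^{1-\kappa}$. Then*

$$\mathcal R(\mathcal P)\asymp\frac sm\,n^{-1/4},\qquad \mathcal R(\mathcal P^c)\asymp\frac sm\,\frac{n^{-1/4}}{\sqrt{\log m}}.$$

## 5. Concluding remarks

Under our conditions, the block structure allows factor volatility to be estimated faster than $n^{-1/4}$. Large sparse entries can be located and removed. The remaining cost of sparsity comes from entries at the noise level, which give $r_1$, and from small dense entries that are not identified, which give $r_2$.

We have not closed the logarithmic gap under (2.3). We have also not found the exact logarithmic factor for stochastic volatility when the noise is independent of the entire price path. The range $d>N^{1-\kappa}$ is not covered. When $d\gg N$, the perturbations in our example no longer give positive semi-definite matrices.

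## 6. Proofs

### 6.1. Proof of Theorem 4.1

Fix a bandwidth $H$ and put $t_k=(k-4)/H$. The product $Q_e^H(k)$ uses only observations in $(t_k,t_{k+7})$. Let $g_{k,i}$ equal $g_k(t_{i,h})$ on $(t_{i,h-1},t_{i,h}]$, and define $f_{k,j}$ in the same way. Since all gaps are at most $1/H$,

$$g_{k,i}f_{k,j}=g_{k,i},\qquad \sum_kg_{k,i}=1\ \text{ on }[4/H,1-4/H].\tag{6.1}$$

Summation by parts gives $Y_i[g_k]=x_i+y_i+z_i$. Here $x_i$ and $z_i$ are the integrals of $g_{k,i}$ against the martingale and drift parts of $X_i$, and

$$y_i=-\sum_h\{g_k(t_{i,h+1})-g_k(t_{i,h})\}\epsilon_i(t_{i,h}).$$

The squared coefficients in $y_i$ sum to at most $CH/n$. Write $Y_j[f_k]=x_j'+y_j'+z_j'$ similarly. Conditionally on $\mathcal F_{t_k}$, with or without primes,

$$\|x_i\|_q\le C\sqrt{q/H},\qquad\|y_i\|_q\le C\sqrt{qH/n},\qquad|z_i|\le C/H.\tag{6.2}$$

For $i\ne j$, Itô's isometry, Assumption 3 and (6.1) give

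$$\mathbb E\Big[(x_i+y_i)(x_j'+y_j')-\int g_{k,i}\,d\Gamma_{ij}\,\Big|\,\mathcal F_{t_k}\Big]=0.\tag{6.3}$$

These terms are thus martingale differences along each residue class of $k$ modulo 7.

**Proposition 1.** *Let $w$ be an adapted right-continuous step process, and let $\operatorname{tv}(w_e)$ be the total variation of $w_e$. If $\sup_t\mathbb E\|w(t)\|_F^2\le A^2/m^2$ and $\mathbb E\sum_e\operatorname{tv}(w_e)\le A$, then*

$$\mathbb E\Big|\widehat\Gamma[w]-\sum_e\int_0^1w_e\,d\Gamma_e\Big|\le CAr_0.$$

**Proof of Proposition 1.** Take $H=K$, regard $w=w(t_k)$ as an $I\times J$ matrix, and condition on $\mathcal F_{t_k}$. The Euclidean lengths of $x$ and $x'$ have $L^4$ norm at most $C\sqrt{m/K}$. The coordinates of $y$ and $y'$ are independent and centered. Hence the lengths of $wy'$ and $w^Ty$ have $L^4$ norm at most $C\|w\|_F\sqrt{K/n}$, and $\|y^Twy'\|_2\le C\|w\|_FK/n$. As $K^2\le nm$,

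$$\|(x+y)^Tw(x'+y')\|_2\le C\|w\|_F\Big(\frac mK+\sqrt{\frac mn}+\frac Kn\Big)\le\frac{Cm\|w\|_F}K.$$

The sum $\sum_ew_e\int g_{k,i}\,d\Gamma_e$ obeys the same bound. The terms containing $z$ or $z'$ have $L^2$ norm at most $Cm\|w\|_FK^{-3/2}$. Summing over $k$ and using (6.3),

$$\Big\|\widehat\Gamma[w]-\sum_e\int\sum_kw_e(t_k)g_{k,i}\,d\Gamma_e\Big\|_2\le CAK^{-1/2}\le CAr_0.$$

By (6.1), for $t\in[4/K,1-4/K]$ the integrand differs from $w_e(t)$ by at most the variation of $w_e$ on $[(t-5/K)_+,t]$. Elsewhere the difference is at most $2\sup|w_e|$. These differences contribute at most $CA/K$ in expectation. ■

Put $M_e=Z_e-\Gamma_e$ and $M_e^*=\sup_t|M_e(t)|$.

**Proposition 2.** *We have $\|M_e^*\|_q\le Cq^2n^{-1/4}$ for $q\ge2$. For a stopping time $\tau$ with values in $[0,1]\cup\{\infty\}$, on $\{\tau\le1\}$,*

$$\sup_{t\ge\tau}|M_e(t)-M_e(\tau)|\le C(n^{-1/4}+\Delta_e)+R_e,$$

*where $\mathbb E\Delta_e^2\le C/n$, $R_e=0$ on $\{\tau=\infty\}$, and $\mathbb ER_e^2\le Cn^{-1/2}P(\tau\le1)$.*

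**Proof of Proposition 2.** Take $H=N$ and let $U_k=Q_e^N(k)-\int g_{k,i}\,d\Gamma_e$. By (6.1), $M_e(t)=\sum_{k\le Nt-3}U_k+O(1/N)$. By (6.2) and (6.3), given $\mathcal F_{t_k}$, $U_k$ is a centered term with $L^q$ norm at most $Cq/N$, plus a term with norm at most $CqN^{-3/2}$. Burkholder's inequality, with constant $Cq$, applied to each residue class gives the first claim.

For the second, let

$$R_e=\max_l\Big|\sum_{k\le l}\mathbf 1(\tau\le t_k)U_k\Big|,\qquad \Delta_e=\big(\max_k|Q_e^N(k)|-n^{-1/4}\big)_+.$$

The conditional bounds and Doob's inequality give the bound on $\mathbb ER_e^2$. At most seven terms of $M_e(t)-M_e(\tau)$ have $t_k<\tau$, and each is at most $C n^{-1/4}+\Delta_e$ in absolute value. Finally,

$$\mathbb E\Delta_e^2\le n^{1/2}\sum_k\mathbb E\,Q_e^N(k)^4\le C/n.\qquad■$$

**Proof of Theorem 4.1.** Consider first $\mathcal P$. Call $e$ *large* if $\sup_t|\Sigma_e(t)|\ge\lambda$. By (2.2), the fraction of large pairs is at most

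$$\beta=3C_0(s/m)\lambda^{-\delta}\le1/8.$$

Let $\Lambda=\lambda+8\operatorname{avg}M_e^*$, so that $\|\Lambda\|_q\le Cq^2\lambda$. At least three quarters of the pairs satisfy $\sup_t|Z_e(t)-\theta_{ab}(t)|\le\Lambda$. The median therefore stays within $\Lambda$ of $\theta_{ab}(t)$, and $T(1)\le4\Lambda$. It follows that

$$|\Sigma_e(u)+M_e(u)|\le5\Lambda\qquad\text{if }e\in S(t)\text{ and }u\le t.\tag{6.4}$$

The function $T$ is non-decreasing and has at most $4\Lambda/\lambda$ intervals of constancy. On each of them $S(t)$ decreases. Thus $w_e$ is non-decreasing and at most $2/|\mathcal E|$ until it drops to zero for the rest of the interval. Proposition 1 therefore applies with $A=C$.

The weights sum to one, so $\sum_e\int w_e\,d\Gamma_e=\theta_{ab}+\sum_e\int w_e\,d\Sigma_e$. Integration by parts on each interval gives

$$\Big|\sum_e\int w_e\,d\Sigma_e\Big|\le\frac{16\Lambda}\lambda\operatorname{avg}\Sigma_e^\sharp,\qquad\Sigma_e^\sharp=\sup\{|\Sigma_e(t)|:e\in S(t)\}.\tag{6.5}$$

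By (2.2), the pairs that are not large contribute at most $\beta\lambda$ to the average. For the others, let $\tau_e$ be the first time that $|\Sigma_e|$ reaches $\lambda$. Applying (6.4) at $\tau_e$ and at $t\ge\tau_e$, together with Proposition 2, gives

$$\Sigma_e^\sharp\le C(\Lambda+\Delta_e)+R_e.$$

Only large pairs have $R_e\ne0$, so

$$\mathbb E(\operatorname{avg}R_e)^2\le\beta\,\mathbb E\operatorname{avg}R_e^2\le C\beta^2n^{-1/2}.$$

Hence $\|\operatorname{avg}\Sigma_e^\sharp\|_2\le C(\beta\lambda+n^{-1/2})$. Since $\beta\lambda\le C(r_1+r_2)$, the Cauchy–Schwarz inequality in (6.5) proves the first bound.

For $\mathcal P^+$, the median argument still applies at $t=1$. Write $\Sigma_e=\Sigma_e(1)$. Then $v_e=\widehat\Sigma_e-\Sigma_e$ satisfies $\|v_e\|_q\le Cq^2\lambda$. Treating the cases $|v_e|\le\varpi$ and $|v_e|>\varpi$ separately,

$$\big|\widehat\Sigma_e\mathbf 1(|\widehat\Sigma_e|>2\varpi)-\Sigma_e\big|\le3(|\Sigma_e|\wedge\varpi)+3|v_e|\mathbf 1(|v_e|>\varpi).$$

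The first term averages to at most $C(s/m)\varpi^{1-\delta}$. With $q=\log m$ and $C_1$ large, the second has expectation at most $3\varpi(\|v_e\|_q/\varpi)^q\le3\varpi/m$. Proposition 1 applied to $\bar w$ completes the proof. ■

### 6.2. Proof of Theorem 4.2

In all lower bounds, only the $m'\in\{m,2m\}$ assets in $G_a\cup G_b$ matter. They have spot volatility $\theta\mathbf 1\mathbf 1^T+\mathbf c(t)$, where $\mathbf c$ is the non-factor part, so $\theta_{ab}=\theta$. The other assets are independent standard Brownian motions. Initial values and drifts are zero, and the noise is standard normal.

In this subsection and the next, $e=\{i,j\}$ runs over all pairs of distinct assets among the $m'$. The matrix $\mathbf U_e$ has ones at $(i,j)$ and $(j,i)$ and zeros elsewhere. The hypotheses give $m\le N^{4/3}$. We call a quantity *negligible* if it is $O(N^{-k})$ for every $k$, and an event negligible if its probability is.

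**One period.** Divide $[0,1]$ into $N$ periods of equal length. Consider an auxiliary price process with spot volatility $\mathbf I+\mathbf E$ in period $l$, where $\mathbf E$ is chosen at the start of the period and $\|\mathbf E\|\le1/2$. Let $D_l$ consist of its increment over the period and its $N$ noisy observations, measured from the true starting value. The noisy prices at positive times are functions of $D_1,\dots,D_N$.

Subtract the linear interpolation of the increment from the observations. What remains is a Brownian bridge plus noise, independent of the increment. For unit volatility, the bridge has a covariance matrix with trace at most one. Diagonalizing this matrix and rescaling shows that $D_l$ is equivalent to independent vectors

$$\xi_r\sim\mathcal N(0,\mathbf I+\omega_r\mathbf E),\quad r=0,\dots,N,\qquad0\le\omega_r\le1,\quad\sum_r\omega_r\le2.$$

Denote their joint law by $P_{\mathbf E}$, and the unit mass at $x$ by $[x]$.

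**Proposition 3.** *Let $0<\alpha\le1/2$, $0<\rho\le R\le1/4$, and $\eta=\alpha\rho/(4L)$ for an integer $L\ge2$. There are probability measures $F_0,F_1$ on $[-\rho,\rho]$ such that*

$$\nu_0=(1-\alpha)[0]+\alpha F_0,\qquad\nu_1=(1-\alpha)[\eta]+\alpha F_1$$

*have the same first $L$ moments, with mean $\bar x\in[\eta,\alpha\rho]$ and second moment at most $\alpha\rho^2$. If $\|\mathbf E\|\le1/4$, the mixtures $\int P_{\mathbf E+x\mathbf U_e}^{\otimes k}\nu_j(dx)$, $j=0,1$, are within total variation distance $(\rho/R)^L\exp(8kR^2)$.*

**Proof of Proposition 3.** Give the polynomials of degree at most $L$ the supremum norm on $[-\rho,\rho]$. Bernstein's inequality gives $|f'(x)|\le2L\|f\|_\infty/\rho$ for $|x|\le\rho/2$. The functional $f\mapsto(1-\alpha)\{f(\eta)-f(0)\}$ thus has norm at most $\alpha/2$.

By the Hahn–Banach theorem, it is represented by a signed measure whose parts $\varsigma^+$ and $\varsigma^-$ have the same mass $v\le\alpha/4$. Take

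$$\alpha F_0=\varsigma^++(\alpha-v)[\rho],\qquad \alpha F_1=\varsigma^-+(\alpha-v)[\rho].$$

The moments match, and $\bar x\ge\alpha\rho/2\ge\eta$. The upper bounds on the moments follow from the form of $\nu_0$.

Let $\ell_x=dP_{\mathbf E+x\mathbf U_e}/dP_{\mathbf E}$, $\mathbf C_r=\mathbf I+\omega_r\mathbf E$, and $\mathbf B_r=\omega_r\mathbf C_r^{-1/2}\mathbf U_e\mathbf C_r^{-1/2}$. Each $\mathbf B_r$ has rank at most two and norm at most $2\omega_r$. A Gaussian integral gives

$$\Big(\int\ell_x\ell_y\,dP_{\mathbf E}\Big)^k=\prod_r\det(\mathbf I-xy\mathbf B_r^2)^{-k/2}=\sum_{j\ge0}c_j(xy)^j,$$

where $c_j\ge0$ and $\sum_jc_jR^{2j}\le\exp(16kR^2)$. The squared $L^2(P_{\mathbf E}^{\otimes k})$ distance between the mixture densities is therefore

$$\sum_{j>L}c_j\Big(\int x^jd(\nu_0-\nu_1)\Big)^2\le4(\rho/R)^{2L}\exp(16kR^2).$$

Total variation is at most half of the $L^2$ distance. ■

**The reference schemes.** Take $\rho=N^{-1/2}$, $L=8$, and $\alpha=c_1d/m'$ for a small constant $c_1$. Then $\eta\asymp r_1$. Let $(\nu,F,x_\circ)$ be either $(\nu_0,F_0,0)$ or $(\nu_1,F_1,\eta)$.

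In each period, each pair is independently *active*, written $\chi_e(l)=1$, with probability $\alpha$. An active pair draws $x_e(l)$ from $F$, and an inactive pair has $x_e(l)=x_\circ$. Put

$$\mathbf E_l=\sum_e(x_e(l)-\bar x)\mathbf U_e.$$

Draw $D_l$ from $P_{\mathbf E_l}$, after truncating $\mathbf E_l$ to zero if its norm exceeds $1/2$.

We use the matrix Bernstein inequality (Tropp (2012), Theorem 1.4). For independent centered symmetric $m'\times m'$ matrices $\mathbf S_e$ with $\|\mathbf S_e\|\le u$ and $\|\sum_e\mathbb E\mathbf S_e^2\|\le v$, it states that

$$P\Big(\Big\|\sum_e\mathbf S_e\Big\|\ge t\Big)\le2m'\exp\{-t^2/(2v+2ut/3)\}.\tag{6.6}$$

With $u=2\rho$ and $v=m'\alpha\rho^2\le N^{-\kappa}$, it shows that the event $\|\mathbf E_l\|>N^{-\kappa/3}$ is negligible. This remains true if some entries are drawn from $\nu_0$ and the others from $\nu_1$.

Change the laws of the $x_e(l)$ from $\nu_0$ to $\nu_1$, one variable at a time. Condition on the other variables and apply Proposition 3 with $k=1$ and $R=1/4$. Each change costs $O(N^{-4})$ in total variation, and there are at most $Nm'^2\le4N^{11/3}$ changes. Hence

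$$\text{the two reference laws of }(D_1,\dots,D_N)\text{ are at distance }O(N^{-1/3}).\tag{6.7}$$

**The marked schemes.** In a reference scheme, most pairs are active at some time. We now confine activity to a small set of *marked* pairs.

Number the pairs in any order. For one period of the reference scheme, define

$$\zeta_e=\frac{P(\chi_e=1\mid D,(x_{e'})_{e'<e})-\alpha}{1-\alpha}\in[-1,1).$$

Let $\zeta_e(l)$ be this fixed function evaluated at the variables of period $l$. Each pair carries a mark $A_e(l)\in\{0,1\}$ and a number $u_e(l)\ge\alpha$. Initially the marks are independent Bernoulli$(\alpha)$ variables and $u_e(1)=\alpha$. Period $l$ runs as follows, with fresh randomness for every draw.

1. A marked pair is active with probability $\alpha/u_e(l)$. An unmarked pair is inactive.
2. Given the activities, $x(l)$ and $D_l$ are drawn as in the reference scheme.
3. Define $u_e'$ by $1-u_e'=(1-u_e(l))(1-\zeta_e(l))$, and put $u_e(l+1)=u_e'\vee\alpha$.
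4. Marked pairs stay marked. An unmarked pair becomes marked with probability $(u_e(l+1)-u_e')/(1-u_e')$.

Let $\mathcal G_l^e$ be generated by $D_1,\dots,D_l$ and by all variables of the pairs $e'<e$ drawn by the end of period $l$, including $A_{e'}(l+1)$. Then $u_e(l+1)$ is $\mathcal G_l^e$-measurable.

**Proposition 4.** *In the marked scheme:*

*(i) $(D_1,\dots,D_N)$ has exactly its reference law;*

*(ii) for each $l$, $(x(l),D_l)$ has its reference law;*

*(iii) given $\mathcal G_{l-1}^e$, the mark $A_e(l)$ is Bernoulli$(u_e(l))$, $x_e(l)$ has law $\nu$, and $\zeta_e(l)$ has mean zero.*

**Proof of Proposition 4.** Let $\mathcal M_e$ be the scheme in which the pairs up to $e$ follow steps 1–4 and the later pairs follow the reference rule. We show by induction on $l$ that, under $\mathcal M_e$,

$$P(A_e(l)=1\mid\mathcal G_{l-1}^e)=u_e(l).\tag{6.8}$$

This holds for $l=1$. Suppose it holds for $l$, and condition on $\mathcal G_{l-1}^e$. Then $\chi_e(l)$ is Bernoulli$(\alpha)$. The other pairs use only $\mathcal G_{l-1}^e$ and fresh randomness to draw their activities and values. These draws are therefore conditionally independent of $(A_e(l),\chi_e(l),x_e(l))$.

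Consequently, given also the draws of the earlier pairs, $(\chi_e(l),x_e(l),D_l)$ has its reference conditional law. The new marks of the earlier pairs add no information about pair $e$. Thus

$$P(\chi_e(l)=0\mid\mathcal G_l^e)=(1-\alpha)(1-\zeta_e(l)).$$

Given $\mathcal G_{l-1}^e$ and $\chi_e(l)=0$, the mark $A_e(l)$ is independent of the new information in $\mathcal G_l^e$. It equals zero with probability $(1-u_e(l))/(1-\alpha)$. Multiplying gives $P(A_e(l)=0\mid\mathcal G_l^e)=1-u_e'$, and step 4 gives (6.8) for $l+1$. This proves (iii) under $\mathcal M_e$.

The same argument shows that the transition from $\mathcal G_{l-1}^e$ to $\mathcal G_l^e$ has the same law under $\mathcal M_e$ and $\mathcal M_{e-1}$. The two schemes therefore agree on $\mathcal G_N^e$. These $\sigma$-fields increase with $e$ and contain all the $D_l$, which gives (i).

It also follows that the full marked scheme agrees with $\mathcal M_e$ on the data and the variables of the pairs up to $e$. This transfers (iii). It also shows that $x_e(l)$ has law $\nu$ and is independent of $(x_{e'}(l))_{e'<e}$, which gives (ii). ■

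**Proposition 5.** *There is an absolute constant $C_2$ such that, with probability tending to one as $m\to\infty$,*

$$\max_i\sum_{e\ni i}A_e(N)\le C_2\alpha m'.$$

**Proof of Proposition 5.** *Step 1: a pathwise bound.* Put $y(l)=(u_e(l)-\alpha)/(1-\alpha)$. Then $y(1)=0$ and

$$1-y(l+1)=1\wedge\{(1-y(l))(1-\zeta_e(l))\}.$$

Hence, with the empty sum allowed,

$$y(N)\le-\log(1-y(N))=\max_k\sum_{l=k}^{N-1}-\log(1-\zeta_e(l)).$$

We have $-\log(1-z)\le z+z^2$ for $z\le1/2$. If some $\zeta_e(l)>1/2$, we use $y(N)\le1$ instead. In both cases,

$$u_e(N)\le\alpha+2\max_k\Big|\sum_{l\le k}\zeta_e(l)\Big|+4\sum_l\zeta_e(l)^2.\tag{6.9}$$

*Step 2: an expansion for one period.* Let $\psi_e=\sum_r\omega_r\xi_{r,i}\xi_{r,j}$. We claim that under the reference law, for each fixed $q$,

$$\|\zeta_e-(\bar x-x_\circ)\psi_e\|_q=O(\alpha\rho N^{-\kappa/3}).\tag{6.10}$$

Define $\zeta_e^\circ$ like $\zeta_e$, but conditioning on $D$ and all $x_{e'}$ with $e'\ne e$. Then $\zeta_e$ is a conditional expectation of $\zeta_e^\circ$, and $\psi_e$ is a function of $D$. It therefore suffices to prove (6.10) for $\zeta_e^\circ$.

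Let $\mathbf E^\circ$ be the perturbation with $x_e$ set to $x_\circ$. Since $|\zeta_e^\circ|\le1$, we may discard a negligible event and fix the other values with $\|\mathbf E^\circ\|\le2N^{-\kappa/3}$. Use the notation of the proof of Proposition 3 at $\mathbf E^\circ$, and let $\bar\ell=\int\ell_{x-x_\circ}F(dx)$. Bayes' formula gives

$$\zeta_e^\circ=\frac{\alpha(\bar\ell-1)}{1+\alpha(\bar\ell-1)},\qquad|\zeta_e^\circ-\alpha(\bar\ell-1)|\le2\alpha^2(\bar\ell-1)^2.$$

Let $b_k$ list the nonzero eigenvalues of all the $\mathbf B_r$, so that $\sum_k|b_k|\le8$. Under $P_{\mathbf E^\circ}$, for independent standard normal $z_k$,

$$\log\ell_x=\frac12\sum_k\Big\{\frac{xb_k}{1+xb_k}z_k^2-\log(1+xb_k)\Big\}.$$

The variable $\sum_k|b_k|z_k^2$ has a uniformly bounded exponential moment. Taylor's formula thus gives $\|\ell_x-1-x\dot\ell\|_q=O(x^2)$ as $x\to0$, where

$$\dot\ell=\sum_r\omega_r\{(\mathbf C_r^{-1}\xi_r)_i(\mathbf C_r^{-1}\xi_r)_j-(\mathbf C_r^{-1})_{ij}\}.$$

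Each coordinate of $\mathbf C_r^{-1}\xi_r-\xi_r$ is Gaussian with standard deviation $O(\|\mathbf E^\circ\|)$, and $(\mathbf C_r^{-1})_{ij}=O(\|\mathbf E^\circ\|)$. Hence $\|\dot\ell-\psi_e\|_q=O(N^{-\kappa/3})$.

Since $\alpha\int(x-x_\circ)F(dx)=\bar x-x_\circ$, the claim follows under $P_{\mathbf E^\circ}$. The actual conditional law of $D$ has density $1+\alpha(\bar\ell-1)$, which is bounded in $L^2$. The Cauchy–Schwarz inequality gives (6.10).

*Step 3: summing over periods.* By Proposition 4(ii), (6.10) holds in every period of the marked scheme. The remainder in (6.10) is $\mathcal G_l^e$-measurable. Given the past and $x(l)$, the mean of $\psi_e(l)$ is $(x_e(l)-\bar x)\sum_r\omega_r^2$ unless truncation occurs. By Proposition 4(iii), the conditional mean of the remainder given $\mathcal G_{l-1}^e$ therefore has negligible $L^q$ norm.

By Burkholder's inequality, the maximal partial sum of the remainders has $L^q$ norm $O(\alpha N^{-\kappa/3})$. The sum of their squares has $L^q$ norm $O(\alpha^2N^{-2\kappa/3})$. Recall that $0\le\bar x-x_\circ\le\alpha\rho$. Outside a negligible event, (6.9) now gives, for all $e$ and an absolute constant $C$,

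$$u_e(N)\le C\alpha\Big\{1+\rho\max_k\Big|\sum_{l\le k}\psi_e(l)\Big|+\frac1N\sum_l\psi_e(l)^2\Big\}.\tag{6.11}$$

*Step 4: summing over a row.* The right side of (6.11) depends only on the $D_l$. By Proposition 4(i), we may study it in the reference scheme, where periods are independent. There $N^{-1}\sum_l\psi_e(l)^2$ is bounded by an absolute constant outside a negligible event.

Write $\xi_r=(\mathbf I+\omega_r\mathbf E_l)^{1/2}z_r$, with $\mathbf E_l$ truncated and with independent standard normal vectors $z_r$. Put $\psi_e'=\sum_r\omega_rz_{r,i}z_{r,j}$. The differences $\psi_e(l)-\psi_e'(l)$ are independent over $l$, with negligible mean and $L^q$ norm $O(N^{-\kappa/3})$. Outside a negligible event, replacing $\psi_e$ by $\psi_e'$ changes the middle term in braces by at most one.

Fix $i$ and condition on all the $z_{r,i}(l)$. For different $j$, the partial sums of $\psi'_{ij}(l)$ are independent Gaussian walks. Their total variance $\sum_{l,r}\omega_r^2z_{r,i}(l)^2$ is at most $3N$ outside a negligible event. The variables $\rho\max_k|\sum_{l\le k}\psi'_{ij}(l)|$ then have exponential moments bounded by an absolute constant. Chernoff's bound gives

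$$\sum_{e\ni i}u_e(N)\le C\alpha m',$$

except with probability $\exp(-m')$ plus a negligible amount.

*Step 5: the marks.* Condition successively on $\mathcal G_{N-1}^e$, starting from the last pair that contains $i$. Proposition 4(iii) gives

$$\mathbb E\exp\sum_{e\ni i}\{A_e(N)-2u_e(N)\}\le1.$$

Thus $\sum_{e\ni i}A_e(N)\le2\sum_{e\ni i}u_e(N)+\alpha m'$, except with probability $\exp(-\alpha m')$. Since $\alpha m'\ge c_1m^{3/4}$, a union bound over $i$ finishes the proof. ■

**Proof of Theorem 4.2.** Run the auxiliary price process under the marked scheme, and add one independent standard Brownian motion to all $m'$ coordinates. In a period without truncation, the spot volatility is

$$\mathbf 1\mathbf 1^T+\mathbf I+\mathbf E_l=\theta\mathbf 1\mathbf 1^T+\mathbf c_l,$$

where

$$\theta=1+x_\circ-\bar x,\qquad\mathbf c_l=\mathbf I+\mathbf E_l+(\bar x-x_\circ)\mathbf 1\mathbf 1^T\succeq\mathbf I/2.$$

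The diagonal entries of $\mathbf c_l$ are at most 2. Its off-diagonal entries are $x_e(l)-x_\circ$. They vanish for unmarked pairs and are at most $2\rho$ in absolute value.

The matrices $[\mathbf 1,(\mathbf I+\mathbf E_l)^{1/2}]$ and $[\sqrt\theta\,\mathbf 1,\mathbf c_l^{1/2}]$ differ by an orthogonal factor on the right. Rotating the driving Brownian motion in each period therefore gives the form (2.1). Assumption 3 holds for the filtration generated by the Brownian motions, noises and auxiliary draws up to each time.

Consider the first period, if any, in which truncation occurs or some asset has more than $C_2\alpha m'$ marked pairs. From its start onward, use the spot volatility $\theta\mathbf 1\mathbf 1^T+\mathbf I$ instead. The sum in (2.2) is then surely at most

$$2+C_2\alpha m'(2\rho)^\delta\le2+2C_2c_1s\le C_0s$$

for small $c_1$. The modified model belongs to $\mathcal P$. By (6.6) and Proposition 5, the modification takes effect with probability tending to zero.

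The choices $x_\circ=0$ and $x_\circ=\eta$ give values of $\theta$ that differ by $\eta\asymp r_1$. By Proposition 4(i) and (6.7), the distance between their laws for the data tends to zero. ■

### 6.3. Proof of Theorem 4.3

**Proof of Theorem 4.3.** The upper bounds follow from Theorem 4.1. For the lower bounds we use Le Cam's argument. If two models, or two mixtures of models, have fixed values of $\theta$ at distance $\eta$ and data laws within total variation $1/2$, then the minimax risk is at least $\eta/4$.

*The term $r_0$.* Take $\mathbf c=\mathbf I$ and $\theta\in\{1,1+\eta\}$. The cross-sectional average is sufficient. It is a Brownian motion with variance $\theta+1/m'$, observed with noise of variance $1/m'$. The matrix $(\min(k,l)/n)_{k,l\le n}$ has eigenvalues

$$\Big\{4n\sin^2\frac{(2k-1)\pi}{4n+2}\Big\}^{-1}\le\frac{Cn}{k^2}.$$

The Kullback–Leibler divergence is thus at most

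$$C\eta^2\sum_{k\le n}(1\wedge nm/k^2)^2\le C\eta^2(n\wedge\sqrt{nm}).$$

By Pinsker's inequality, we may take $\eta=cr_0$.

*The term $r_2$.* For $\delta>0$, the choices $(\theta,\mathbf c)=(1+r_2,\mathbf I)$ and $(1,\mathbf I+r_2\mathbf 1\mathbf 1^T)$ give the same law. Both lie in $\mathcal P^c$, since $2+mr_2^\delta\le3s$.

*The term $r_1$.* Note that $r_1=(d/m)n^{-1/4}$. If $d>m$, then $r_1\le r_2$. If $d<m^{3/4}$, or if $d\le m$ and $m$ is bounded, then $r_1\le Cr_0$. We may therefore assume the hypotheses of Theorem 4.2, which gives $\mathcal R(\mathcal P)\ge cr_1$.

For $\mathcal P^c$, apply Proposition 3 with

$$L=\lceil3\log m\rceil,\qquad R=\sqrt{L/N},\qquad\rho=\exp(-9)R,\qquad\alpha=c_1s\rho^{-\delta}/m'.$$

For small $c_1$ we have $\alpha\le1/2$ and $c_1dL^{-1/2}\le\alpha m'\le d$. Draw the $x_e$ independently from $\nu_0$ or $\nu_1$, and keep them for all $N$ periods. Define $\theta$ and $\mathbf c$ as in the proof of Theorem 4.2.

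By (6.6), the event $\|\mathbf E\|>1/8$ is negligible. With $k=N$, changing the law of one $x_e$ costs at most $\exp(-L)\le m^{-3}$ plus a negligible amount. The distance between the two mixtures thus tends to zero.

By Chernoff's bound, with probability tending to one every asset has at most $2\alpha m'$ active pairs. In that case (2.2) holds. Conditioning on this event and on $\|\mathbf E\|\le1/2$ gives two priors on $\mathcal P^c$. Their values of $\theta$ differ by

$$\alpha\rho/(4L)\asymp r_1(\log m)^{-(1+\delta)/2}.\qquad■$$

### 6.4. Proof of Theorem 4.4

**Proof of Theorem 4.4.** The hypotheses give $m\le N^{4/3}$, $s/m\le m^{-\kappa}$ and $r_0\le2m^{-\kappa}r_1$. By Theorem 4.3, only the upper bound over $\mathcal P^c$ remains, and we may take $m$ large. We return to $\mathcal E=I\times J$ and use the three thirds of $[0,1]$ separately.

*Screening.* Let $S=S(1/3)$ and $\Sigma_e=\Sigma_e(1)$. Then $|S|\ge|\mathcal E|/2$, and (6.4) gives

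$$\mathbb E[\Sigma_e^2\mathbf 1(e\in S)]\le Cn^{-1/2}.\tag{6.12}$$

*Fourier weights.* Take $H=N$. Consider the vectors $(Y_i[g_k])_i$ for which $k$ is a multiple of 7 and $[t_k,t_{k+7}]\subset[1/3,2/3]$. After a known rescaling, they are $N'\asymp N$ independent Gaussian vectors $\xi(l)$ with covariance $\Gamma(1)+v\mathbf I$, where $v\le C$. They are independent of $S$.

For cyclic shifts $i\mapsto i'$ of $I$ and $j\mapsto j'$ of $J$, put

$$z_e(l)=(\xi_i(l)-\xi_{i'}(l))(\xi_j(l)-\xi_{j'}(l)),\qquad\phi_e'=\frac1{2\tau}\int_{-\tau}^{\tau}\prod_{l=1}^{N'}\Big(1+\frac{\mathrm it\,z_e(l)}{N'}\Big)dt,$$

where $\mathrm i^2=-1$ and $\tau=c\sqrt{N\log m}$. The number $\phi_e'$ is real. The factors cancel in $z_e(l)$, whose mean is $x=\Sigma_{ij}-\Sigma_{i'j}-\Sigma_{ij'}+\Sigma_{i'j'}$.

Let $\Phi=m^{\kappa/4}$. For small $c$,

$$\mathbb E\phi_e'^2\le\exp\{\tau^2\mathbb Ez_e(1)^2/N'\}\le\Phi.$$

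The product has mean $(1+\mathrm itx/N')^{N'}$. Thus $\mathbb E\phi_e'=1$ when $x=0$. In general, integrating in $t$ gives

$$|x\,\mathbb E\phi_e'|\le\tau^{-1}\exp(\tau^2x^2/N')\le\tau^{-1}(1+\Phi x^2).$$

The last step uses convexity in $x^2$, the bound $|x|\le4C_0$, and the smallness of $c$.

Let $\phi_e$ be the average of $\phi_e'$ over all pairs of shifts, and put

$$\mathcal U=\operatorname{avg}\mathbf 1(e\in S)\phi_e\Sigma_e,\qquad\mathcal V=\operatorname{avg}\mathbf 1(e\in S)\phi_e.$$

For each $e$, all but a fraction $Cs/m$ of the shifts have $x=\Sigma_e$. Also, at most a fraction $Cs/m$ of the $\Sigma_e$ are nonzero. With (6.12), this gives

$$\mathbb E(\mathcal V\mid S)\ge\frac12-C\Phi\frac sm,\qquad\mathbb E|\mathbb E(\mathcal U\mid S)|\le C\frac sm\Big(\frac{1+\Phi n^{-1/2}}\tau+\Phi\frac sm\,n^{-1/4}\Big).$$

For fixed shifts, $\phi_e'$ depends only on the Gaussian non-factor and noise components of four assets. It is independent of $\phi_{e'}'$ unless $e'$ lies in one of $Cs$ rows or columns determined by $e$. These contain at most $Csm$ pairs, of which at most $Cs^2$ have $\Sigma_{e'}\ne0$. A variance bound valid for every shift also holds for the average over shifts. Using $2|\Sigma_e\Sigma_{e'}|\le\Sigma_e^2+\Sigma_{e'}^2$ and (6.12), we obtain

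$$\operatorname{Var}(\mathcal V\mid S)\le C\Phi\frac sm,\qquad\mathbb E\operatorname{Var}(\mathcal U\mid S)\le C\Phi\Big(\frac sm\Big)^3n^{-1/2}.$$

Since $\Phi s/m\le m^{-3\kappa/4}$ and $\Phi\le n^{1/2}$,

$$\mathbb E|\mathcal U|\le Cr_1/\sqrt{\log m},\qquad P(\mathcal V<1/4\mid S)\le Cm^{-3\kappa/4}.$$

*Estimation.* If $\mathcal V\ge1/4$, let $w_e^0=\mathbf 1(e\in S)\phi_e/(|\mathcal E|\mathcal V)$. Otherwise let $w^0$ be uniform on $S$. These weights sum to one, and $\mathbb E\|w^0\|_F^2\le C\Phi/m^2$. By (6.12),

$$\mathbb E\Big|\sum_ew_e^0\Sigma_e\Big|\le4\mathbb E|\mathcal U|+Cm^{-3\kappa/4}r_1\le Cr_1/\sqrt{\log m}.$$

Take $w(t)=3w^0\mathbf 1(t\ge2/3)$. By Proposition 1, $\widehat\Gamma[w]$ estimates $\theta_{ab}+\sum_ew_e^0\Sigma_e$ with expected error at most $C\Phi^{1/2}r_0\le Cm^{-\kappa/2}r_1$. This proves the upper bound. ■
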